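\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,times}
\usepackage[margin=1.08in]{geometry}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\algS}{\textup{\texttt{EXP3-LGC-S}}}
\newcommand{\algU}{\textup{\texttt{EXP3-LGC-U}}}
\newcommand{\algIX}{\textup{\texttt{EXP3-LGC-IX}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assu}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Adversarial Linear Contextual Bandits with Side Observations:\\ A Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

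\begin{abstract}
This paper revisits the main theorem of Wang, Li, Zhou, Giannakis, Varshney and Zhao, a regret bound for adversarial linear contextual bandits with feedback graphs. The theorem is false as printed: their algorithm \algU{} can incur linear regret with two actions and two contexts. We prove the same bound, under the same assumptions and with no loss in the constants, for a modified algorithm, \algS. Its loss estimates are nonnegative and have the same bias for every action. The proof therefore consists of two moment computations and the basic inequality for exponential weights. It needs no forced exploration, no bound on the size of the estimates, and no graph theory. Adding an elementary graph inequality gives the sharper regret $\sqrt{8\alpha dT\log K}$ for $K$ actions, $d$-dimensional contexts, horizon $T$, and undirected graphs with independence number at most $\alpha$. Directed graphs cost a further factor $\mathcal{O}(\sqrt{\log(KT)})$.
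\end{abstract}

\section{Introduction}
\label{sec:intro}
In an adversarial multi-armed bandit~\citep{auer2002nonstochastic}, an agent sees only the loss of the action it plays. Two kinds of side information can help it: a \emph{context} shown before it acts, and \emph{side observations} of other actions shown afterwards. \citet{wang2021} combined the two in a model with linear losses and feedback graphs $G_t$. Their main theorem (Theorem~1 there) asserts that \algU, run with learning rate $\eta\in(0,1)$ and exploration rate $\gamma=\eta K\sigma^2/\lambda_{\min}<1$, has regret
\begin{equation}
\label{eq:target}
\mR_T\le\frac{\log K}{\eta}+\frac{2\eta K\sigma^2}{\lambda_{\min}}T+\eta d\sum_{t=1}^T\E[Q_t].
\end{equation}
Here $Q_t=\alpha(G_t)$ for undirected graphs and $Q_t=4\alpha(G_t)\log(4K^2/(\alpha(G_t)\gamma))$ for directed graphs. The other symbols are defined in Section~\ref{sec:setting}.

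However, \algU{} does not satisfy Eq.~\eqref{eq:target}, so the literal statement cannot be proved. We keep the model, the assumptions and the inequality, and change the algorithm. The change also removes most of the work from the analysis. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof that \algS{} satisfies Eq.~\eqref{eq:target} for every $\eta$, on directed and undirected graphs, even with the last term deleted (Theorem~\ref{thm:main}).
\item We deduce regret $\widetilde{\mathcal{O}}(\sqrt{\alpha dT})$, with no dependence on $\sigma^2/\lambda_{\min}$ (Corollaries~\ref{col:1}--\ref{col:3}). This also recovers, for losses of either sign, the rate that \citet{wang2021} state for their second algorithm, \algIX.
\item We construct an instance of their model on which \algU{} has linear regret (Theorem~\ref{thm:lower}), and we locate the invalid step in its published analysis.
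\end{itemize}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setting} recalls the model. Section~\ref{sec:S} treats the modified algorithm, Section~\ref{sec:U} treats the original one, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix; they invoke no result from the cited papers.

\textbf{Notation.} We write $\E_t$ for expectation conditional on the history $\mF_{t-1}$ before round $t$, $\ind\{\cdot\}$ for an indicator, and $e_1,e_2$ for the standard basis of $\R^2$. Logarithms are natural.

\section{Related work}
\label{sec:rw}
\textbf{Contextual bandits:} \citet{neu2020} obtained regret $\widetilde{\mathcal{O}}(\sqrt{KdT})$ for adversarial linear losses and i.i.d.\ contexts, without side observations. We borrow their method of analyzing exponential weights at a fixed context and averaging over contexts at the end. Linear loss estimates can be very negative, and they control this through exploration and a restriction on the learning rate. The closest precursor of our remedy is the magnitude-reduced estimator of \citet{dai2023}, also used by \citet{liu2023}. It subtracts a negative part from the estimate and adds back an approximation of its mean. In our setting the mean of the correction is the same for all actions, so nothing has to be added back.

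\textbf{Graphical bandits:} Feedback graphs are due to \citet{mannor2011}. Dividing an observed loss by the probability of observing it, and bounding the resulting variance by the independence number, come from that paper and from \citet{alon2015,alon2017}. Our Lemma~\ref{lem:graph} is a version of their inequalities. The adaptive tuning in Corollary~\ref{col:3} follows \citet{auer2002adaptive} and \citet{kocak2014}.

\textbf{Graphical contextual bandits:} The model, and the use of an extra observation to estimate the loss vectors, are due to \citet{wang2021}. Averaging the observation probability over contexts is an idea of \citet{balseiro2019}, which \citet{huang2025} combine with feedback graphs to obtain regret $\widetilde{\mathcal{O}}(\sqrt{\alpha T})$. Those two papers study cross-learning, where nonnegative losses at other contexts are revealed exactly, so negative linear estimates do not arise. \citet{zhang2023} treat a different model by reduction to regression. We know of no earlier correction to the theorem of \citet{wang2021}.

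\section{Preliminaries}
\label{sec:setting}
The action set is $V=\{1,\ldots,K\}$ with $K\ge2$. In round $t=1,\ldots,T$, the adversary secretly picks a directed or undirected graph $G_t$ on $V$ and vectors $\theta_{i,t}\in\R^d$, which define the losses $\ell_t(x,i)=\langle x,\theta_{i,t}\rangle$. The agent sees a context $X_t$, plays $I_t\in V$, and suffers $\ell_t(X_t,I_t)$. Let $S_{j,t}$ consist of $j$ and its out-neighbors in $G_t$. After playing, the agent learns $G_t$ and the losses $\ell_t(X_t,i)$ for $i\in S_{I_t,t}$. The assumptions are those of \citet{wang2021}.

\begin{assu}[i.i.d.\ contexts]
\label{assu:iid}
Each $X_t$ has a known distribution $\mD$ and is independent of $\mF_{t-1}$.
\end{assu}
\begin{assu}[extra observation oracle]
After playing, the agent also receives a sample $\tilde X_t\sim\mD$, independent of $(\mF_{t-1},X_t,I_t)$, and the losses $\ell_t(\tilde X_t,i)$ for $i\in S_{I_t,t}$.
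\end{assu}
\begin{assu}[nonoblivious adversary]
\label{assu:adv}
The graph $G_t$ and the vectors $\theta_{i,t}$ are arbitrary $\mF_{t-1}$-measurable choices.
\end{assu}

For $x$ in the support of $\mD$, we have $\|x\|_2\le\sigma$ and $|\ell_t(x,i)|\le1$. The matrix $\Sigma=\E[X_tX_t^\top]$ has smallest eigenvalue $\lambda_{\min}>0$. The regret is measured against all fixed measurable policies:
\[
\mR_T=\sup_{\pi:\R^d\to V}\E\sum_{t=1}^T\big(\ell_t(X_t,I_t)-\ell_t(X_t,\pi(X_t))\big).
\]
Put $k(x,y)=x^\top\Sigma^{-1}y$ and $h(x)=k(x,x)$. For $X\sim\mD$, the definition of $\Sigma$ gives
\begin{equation}
\label{eq:kernel}
\E\big[k(x,X)\langle X,\theta\rangle\big]=\langle x,\theta\rangle,\qquad
\E\big[k(x,X)^2\big]=h(x),\qquad
\E[h(X)]=d.
\end{equation}
Since $h(X)\le\sigma^2/\lambda_{\min}$, the last identity shows that $d\le\sigma^2/\lambda_{\min}$.

\begin{definition}[Independence number]
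$\alpha(G_t)$ is the largest size of a set of vertices of $G_t$ in which no two are joined by an edge in either direction.
\end{definition}

\section{The \algS{} algorithm}
\label{sec:S}

\begin{algorithm}[htb]
\caption{\algS}
\label{alg:S}
\textbf{Input:} Learning rate $\eta>0$, exploration rate $\gamma\in[0,1]$, and distribution $\mD$.\\
\textbf{For} $t=1,\ldots,T$, \textbf{do:}
\begin{enumerate}
\item For each context $x$, define distributions on $V$ by
\[
p_t(i|x)\propto\exp\Big(-\frac{\eta d}{h(x)}\sum_{s<t}\hat\ell_s(x,i)\Big),\qquad
\pi_t(i|x)=(1-\gamma)p_t(i|x)+\frac{\gamma}{K},
\]
with $p_t(\cdot|0)$ uniform. Observe $X_t$ and play $I_t\sim\pi_t(\cdot|X_t)$.
\item After receiving $G_t$ and the observations, set
\[
\bar\pi_t(i)=\int\pi_t(i|x)\,\mD(dx),\qquad
\bar q_t(i)=\sum_{j:\,i\in S_{j,t}}\bar\pi_t(j).
\]
\item Define the loss estimates
\begin{equation}
\label{eq:est}
\hat\ell_t(x,i)=\frac{\ind\{i\in S_{I_t,t}\}}{\bar q_t(i)}\Big(k(x,\tilde X_t)\,\ell_t(\tilde X_t,i)+\big|k(x,\tilde X_t)\big|\Big).
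\end{equation}
\end{enumerate}
\textbf{End For}
\end{algorithm}

Algorithm~\ref{alg:S}, where \texttt{S} stands for ``shifted'', differs from \algU{} in three places. First, the observation probability $\bar q_t(i)$ is averaged over contexts rather than evaluated at $X_t$. This repairs the error. Second, the estimate is shifted by $|k(x,\tilde X_t)|$. This shortens the proof and allows $\gamma=0$. Third, the learning rate at $x$ is scaled by $d/h(x)$. This puts $d$ in the bound where $\sigma^2/\lambda_{\min}$ would otherwise appear. The following claim is all we need to know about the estimates.

\begin{claim}
\label{claim:est}
Let $c(x)=\E_{X\sim\mD}|k(x,X)|$. For all $x$, $i$ and $t$,
\[
\hat\ell_t(x,i)\ge0,\qquad
\E_t\big[\hat\ell_t(x,i)\big]=\ell_t(x,i)+c(x),\qquad
\E_t\big[\hat\ell_t(x,i)^2\big]\le\frac{4h(x)}{\bar q_t(i)}.
\]
\end{claim}
The bias $c(x)$ does not depend on $i$, so it cancels whenever two actions are compared.

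\subsection{Regret analysis for \algS}
Let $H_t=\sum_{i\in V}\bar\pi_t(i)/\bar q_t(i)$. Every action observes itself, so $\bar q_t(i)\ge\bar\pi_t(i)>0$ and $H_t\le K$.

\begin{theorem}
\label{thm:main}
For every $\eta>0$ and $\gamma\in[0,1]$, on directed or undirected graphs, \algS{} satisfies
\begin{equation}
\label{eq:main}
\mR_T\le\frac{\log K}{\eta}+2\gamma T+2\eta d\sum_{t=1}^T\E[H_t].
\end{equation}
In particular, when run with $\gamma=0$ it satisfies
\[
\mR_T\le\frac{\log K}{\eta}+\frac{2\eta K\sigma^2}{\lambda_{\min}}T,
\]
which is Eq.~\eqref{eq:target} with its last, nonnegative, term deleted.
\end{theorem}

Besides Claim~\ref{claim:est}, the proof uses only the standard inequality for exponential weights. For nonnegative losses it holds at every learning rate, however large the losses are.

\begin{lemma}
\label{lem:hedge}
Let $\rho>0$, let $z_1,\ldots,z_T\in[0,\infty)^K$, and let $p_t(i)\propto\exp(-\rho\sum_{s<t}z_s(i))$. For every $j\in V$,
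\[
\sum_{t=1}^T\Big(\sum_i p_t(i)z_t(i)-z_t(j)\Big)\le\frac{\log K}{\rho}+\frac{\rho}{2}\sum_{t=1}^T\sum_i p_t(i)z_t(i)^2.
\]
\end{lemma}

To go beyond Eq.~\eqref{eq:target}, we replace the trivial bound $H_t\le K$ by one that uses the graph.

\begin{lemma}
\label{lem:graph}
If $G_t$ is undirected, then $H_t\le\alpha(G_t)$. For any $G_t$, if $\gamma>0$, then $H_t\le2\alpha(G_t)\log(eK/\gamma)$.
\end{lemma}

In the next two corollaries, $\alpha_t$ are known numbers with $\alpha(G_t)\le\alpha_t$, and $A=\sum_{t=1}^T\alpha_t$.

\begin{corollary}
\label{col:1}
On undirected graphs, $\gamma=0$ and $\eta=\sqrt{\log K/(2dA)}$ give $\mR_T\le\sqrt{8dA\log K}$.
\end{corollary}

\begin{corollary}
\label{col:2}
On directed graphs, $\gamma=1/T$ and $\eta=\sqrt{\log K/(4dA\log(eKT))}$ give
\[
\mR_T\le2+4\sqrt{dA\log K\log(eKT)}.
\]
\end{corollary}

Advance knowledge of $A$ and $T$ can be avoided.

\begin{corollary}
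\label{col:3}
In round $t$, use $\gamma_t=1/(2t^2)$ and $\eta_t=\sqrt{\log K/(8d(K+\sum_{s<t}H_s))}$ in place of $\gamma$ and $\eta$. Then, on directed or undirected graphs,
\[
\mR_T\le2+6\,\E\sqrt{d\Big(K+2\log(2eKT^2)\sum_{t=1}^T\alpha(G_t)\Big)\log K}.
\]
\end{corollary}

\subsection{Discussion}
The argument of \citet{wang2021} uses unbiasedness conditional on $X_t$, an exchange of $X_t$ with an independent context, a uniform bound on the estimates that ties $\gamma$ to $\eta$, and two imported graph lemmas. The proof of Theorem~\ref{thm:main} uses none of these. It also avoids the action-dependent covariance matrices that \citet{neu2020} must invert, although their result does not need the oracle.

No graph lemma is needed for Eq.~\eqref{eq:target} because its middle term is already at least $2\eta KdT$. Thus Eq.~\eqref{eq:target} is never better than order $\sqrt{KdT\log K}$, whatever the graphs. The gain from side observations appears in Corollaries~\ref{col:1} and~\ref{col:2}, which remove the term $K\sigma^2T/\lambda_{\min}$ from the corresponding corollaries of \citet{wang2021}. For $T\ge K$, Corollary~\ref{col:3} gives the order $\sqrt{dA\log K\log(KT)}$ that they state for \algIX{} in a nonnegative special case. We do not claim the explicit constants of that second result.

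\begin{remark}[Computation]
The integral $\bar\pi_t$ is available to the agent by Assumption~\ref{assu:iid}. It can also be avoided by geometric resampling~\citep{neu2013}. Simulate independent pairs $X\sim\mD$, $I\sim\pi_t(\cdot|X)$, and for each observed $i$ replace $1/\bar q_t(i)$ by the index of the first pair with $i\in S_{I,t}$. This index has mean $1/\bar q_t(i)$ and second moment at most $2/\bar q_t(i)^2$. So Claim~\ref{claim:est} holds with $8$ in place of $4$, and the last term of Eq.~\eqref{eq:main} doubles. Since $i$ is observed with probability $\bar q_t(i)$, at most $K$ pairs are needed per round in expectation. Evaluating $\pi_t$ at one context takes $\mathcal{O}(d^2+t(d+K))$ operations. This cost is polynomial but, unlike that of \algU, grows with $t$.
\end{remark}

\section{The \algU{} algorithm}
\label{sec:U}
We now show that the original algorithm had to be changed. In this section, $\pi_t$ denotes the policy of \algU:
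\begin{gather*}
\pi_t(i|x)=(1-\gamma)\frac{\exp(-\eta\sum_{s<t}\langle x,\hat\theta_{i,s}\rangle)}{\sum_j\exp(-\eta\sum_{s<t}\langle x,\hat\theta_{j,s}\rangle)}+\frac{\gamma}{K},\\
\hat\theta_{i,t}=\frac{\ind\{i\in S_{I_t,t}\}}{q_t(i|X_t)}\Sigma^{-1}\tilde X_t\,\ell_t(\tilde X_t,i),\qquad
q_t(i|x)=\sum_{j:\,i\in S_{j,t}}\pi_t(j|x).
\end{gather*}

\begin{remark}[The invalid step]
Let $W_t(x)$ be the denominator in the first line. The proof of Lemma~1 in \citet{wang2021} equates $\E\log(W_{t+1}(X_t)/W_t(X_t))$ with $\E\log(W_{t+1}(X)/W_t(X))$ for an independent $X\sim\mD$. But the function $W_{t+1}$ itself depends on $X_t$, through $I_t$ and $q_t(i|X_t)$. At an independent context, the second-order term involves $\pi_t(i|X)/q_t(i|X_t)$, which can be of order $K/\gamma$. Their analysis of \algIX{} uses the same exchange.
\end{remark}

\subsection{Regret analysis for \algU}
Take $K=d=2$, edgeless undirected graphs, and $\mD$ uniform on $\{e_1,e_2\}$. Then $\sigma=1$ and $\lambda_{\min}=1/2$. The prescribed exploration rate is $\gamma=4\eta$, and Eq.~\eqref{eq:target} reads $\mR_T\le(\log2)/\eta+12\eta T$.

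\begin{theorem}
\label{thm:lower}
In this setting, for every $\eta\in(0,1/8]$, there is an adversary satisfying the assumptions of Section~\ref{sec:setting} against which \algU{} with $\gamma=4\eta$ has
\[
\mR_T\ge\frac{\eta^2T^2}{80(1+\eta^2T)}-\frac{1}{40\eta}.
\]
\end{theorem}

The regret is therefore linear whenever $\eta$ is a constant multiple of $T^{-1/2}$, as in Corollary~1 of \citet{wang2021}. For $T=10^8$ and $\eta=10^{-4}$ it exceeds $6\cdot10^5$, whereas Eq.~\eqref{eq:target} would put it below $1.3\cdot10^5$.

In the construction, action $2$ is bad at $e_1$ and is soon played there with probability about $2\eta$. When it is played there and the oracle returns $e_2$, the large importance weight moves the policy at $e_2$ by a constant amount. The adversary then penalizes whichever action that policy favors, as Assumption~\ref{assu:adv} permits.

\section{Conclusion}
\label{sec:con}
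The main regret bound of \citet{wang2021} fails for \algU{} and holds, in a stronger form, for \algS. With averaged importance weights and a shift that is common to all actions in expectation, its proof is essentially that of \texttt{EXP3}. Our upper bounds use the extra observation oracle, and our counterexample uses a nonoblivious adversary. We have not determined the best regret without the oracle, or the regret of \algU{} against oblivious adversaries.

\newpage
\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Proofs for Section~\ref{sec:S}}
Sections~\ref{pf:claim}--\ref{pf:main} contain the entire proof of the main bound.

\subsection{Proof of Claim~\ref{claim:est}}
\label{pf:claim}
\begin{proof}
Given $\mF_{t-1}$, the action $I_t$ has law $\bar\pi_t$ and is independent of $\tilde X_t$, so the two factors in Eq.~\eqref{eq:est} are independent. The first has mean $1$ and second moment $1/\bar q_t(i)$. The second lies between $0$ and $2|k(x,\tilde X_t)|$, because $|\ell_t|\le1$. By Eq.~\eqref{eq:kernel}, it has mean $\ell_t(x,i)+c(x)$ and second moment at most $4h(x)$.
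\end{proof}

\subsection{Proof of Lemma~\ref{lem:hedge}}
\begin{proof}
Let $\Phi_t(\rho)=\rho^{-1}\log\big(K^{-1}\sum_i\exp(-\rho\sum_{s\le t}z_s(i))\big)$. Since $\log u\le u-1$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
\begin{equation}
\label{eq:step}
\Phi_t(\rho)-\Phi_{t-1}(\rho)=\frac1\rho\log\sum_ip_t(i)e^{-\rho z_t(i)}\le-\sum_ip_t(i)z_t(i)+\frac\rho2\sum_ip_t(i)z_t(i)^2.
\end{equation}
Sum over $t$, and use $\Phi_0(\rho)=0$ and $\Phi_T(\rho)\ge-\sum_tz_t(j)-(\log K)/\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}
\begin{proof}
Fix a policy $\pi$ and a context $x\ne0$ in the support of $\mD$. Apply Lemma~\ref{lem:hedge} with $z_t=\hat\ell_t(x,\cdot)$, $\rho=\eta d/h(x)$ and $j=\pi(x)$. Take expectations, using Claim~\ref{claim:est} and the fact that $p_t$ is $\mF_{t-1}$-measurable. The bias $c(x)$ cancels, leaving
\begin{equation}
\label{eq:local}
\E\sum_t\Big(\sum_ip_t(i|x)\ell_t(x,i)-\ell_t(x,\pi(x))\Big)\le\frac{h(x)\log K}{\eta d}+2\eta d\,\E\sum_t\sum_i\frac{p_t(i|x)}{\bar q_t(i)}.
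\end{equation}
This also holds at $x=0$, where the left side vanishes. Now integrate over $x\sim\mD$. Since $X_t$ is independent of $\mF_{t-1}$, the left side becomes the regret against $\pi$ of the component $p_t$ of the policy. That component has weight $1-\gamma$, and the uniform component contributes at most $2\gamma T$. Eq.~\eqref{eq:main} follows from
\[
\int h(x)\,\mD(dx)=d\qquad\text{and}\qquad(1-\gamma)\int p_t(i|x)\,\mD(dx)\le\bar\pi_t(i).
\]
For the last assertion, set $\gamma=0$ and use $H_t\le K$ and $d\le\sigma^2/\lambda_{\min}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}
\begin{proof}
Write $\mu_i=\bar\pi_t(i)$, $q_i=\bar q_t(i)$ and $\alpha=\alpha(G_t)$. For $i\in B\subseteq V$, let $u_i$ be the $\mu$-mass of $i$ and its neighbors in $B$, ignoring edge directions. We use the random-ordering argument familiar from the Caro--Wei bound. Give each $i\in B$ an independent exponential clock of rate $\mu_i$. The vertices that ring before all their neighbors in $B$ form an independent set, which contains $i$ with probability $\mu_i/u_i$. Hence $\sum_{i\in B}\mu_i/u_i\le\alpha$. Taking $B=V$ proves the undirected case.

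In general, number the vertices so that $q_1\le\cdots\le q_K$. Take $B=\{1,\ldots,m\}$ and $s_m=\sum_{i\le m}\mu_i$. Each adjacent pair has an edge in at least one direction, so $\sum_{i\in B}\mu_iu_i\le2\sum_{i\in B}\mu_iq_i\le2s_mq_m$. By Cauchy--Schwarz,
\[
s_m^2\le\Big(\sum_{i\in B}\frac{\mu_i}{u_i}\Big)\Big(\sum_{i\in B}\mu_iu_i\Big)\le2\alpha s_mq_m.
\]
Since $\mu_m/s_m\le\log(s_m/s_{m-1})$ for $m\ge2$, and $s_1\ge\gamma/K$,
\[
H_t\le2\alpha\sum_{m=1}^K\frac{\mu_m}{s_m}\le2\alpha\Big(1+\log\frac1{s_1}\Big)\le2\alpha\log\frac{eK}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries~\ref{col:1}--\ref{col:3}}
\begin{proof}[Proof of Corollaries~\ref{col:1} and~\ref{col:2}]
Theorem~\ref{thm:main} and Lemma~\ref{lem:graph} bound the regret by $(\log K)/\eta+2\eta dA$ and by $2+(\log K)/\eta+4\eta dA\log(eKT)$, respectively. Substitute the stated values of $\eta$.
\end{proof}

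\begin{proof}[Proof of Corollary~\ref{col:3}]
The rates $\rho_t=\eta_td/h(x)$ are nonincreasing and $\mF_{t-1}$-measurable. By the power mean inequality, $\Phi_t(\rho)$ is nondecreasing in $\rho$, so $\Phi_{t-1}(\rho_t)\le\Phi_{t-1}(\rho_{t-1})$ for $t\ge2$. Summing Eq.~\eqref{eq:step} at $\rho=\rho_t$ thus gives Lemma~\ref{lem:hedge} with $\rho_T$ in the first term on the right and $\rho_t$ inside the sum. Take expectations and integrate as in Section~\ref{pf:main}. Mixing costs at most $\sum_t2\gamma_t<2$, and $p_t\le2\pi_t$, so
\[
\mR_T\le2+\E\Big[\frac{\log K}{\eta_T}+4d\sum_t\eta_tH_t\Big].
\]
Put $C_t=\sum_{s\le t}H_s$. Since $H_t\le K$, we have $H_t/\sqrt{K+C_{t-1}}\le H_t/\sqrt{C_t}\le2(\sqrt{C_t}-\sqrt{C_{t-1}})$. Hence each of the two terms in the expectation is at most $\sqrt{8d(K+C_T)\log K}$. Finally, $2\sqrt8<6$, and Lemma~\ref{lem:graph} gives $H_t\le2\alpha(G_t)\log(2eKT^2)$.
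\end{proof}

\section{Proofs for Section~\ref{sec:U}}
\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $(U_t,Z_t)=\eta\sum_{s<t}\hat\theta_{2,s}\in\R^2$, which is $\mF_{t-1}$-measurable. The adversary chooses
\[
\theta_{1,t}=(0,0),\qquad\theta_{2,t}=(1,b_t),\qquad
b_t=\begin{cases}1&\text{if }Z_t\le0,\\-1&\text{if }Z_t>0.\end{cases}
\]
All losses lie in $[-1,1]$. Since $\hat\theta_{1,t}=0$,
\[
a_t:=\pi_t(2|e_1)=\frac{1-\gamma}{1+e^{U_t}}+2\eta,\qquad
\pi_t(2|e_2)=\frac12-\frac{1-\gamma}{2}\tanh\frac{Z_t}{2}.
\]
As $\Sigma^{-1}$ is twice the identity, the updates are $U_{t+1}=U_t+\xi_{1,t}$ and $Z_{t+1}=Z_t+b_t\xi_{2,t}$, where
\[
\xi_{m,t}=\frac{2\eta\,\ind\{I_t=2,\ \tilde X_t=e_m\}}{\pi_t(2|X_t)}.
\]
From $\pi_t\ge2\eta$ and the independence of $\tilde X_t$,
\begin{equation}
\label{eq:xi}
0\le\xi_{m,t}\le1,\qquad\E_t[\xi_{m,t}]=\eta,\qquad
\E_t[\xi_{m,t}^2]=\frac{\eta^2}{\pi_t(2|e_1)}+\frac{\eta^2}{\pi_t(2|e_2)}\ge\frac{\eta^2}{a_t}.
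\end{equation}

\emph{Action $2$ is rarely played at $e_1$.} The inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives $\E[e^{-U_t}]\le(1-\eta/2)^{t-1}$. Since $a_t\le2\eta+e^{-U_t}$, we get $\sum_t\E[a_t]\le2\eta T+2/\eta$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:inv}
\sum_t\E\Big[\frac1{a_t}\Big]\ge\frac{T^2}{\sum_t\E[a_t]}\ge\frac{\eta T^2}{2(1+\eta^2T)}.
\end{equation}

\emph{The policy at $e_2$ fluctuates.} The choice of $b_t$ gives $|Z_{t+1}|=\big||Z_t|-\xi_{2,t}\big|$, so $|Z_t|\le1$ for all $t$ by induction from $Z_1=0$. Squaring, summing, and using Eq.~\eqref{eq:xi},
\[
1\ge\E[Z_{T+1}^2]\ge\eta^2\sum_t\E\Big[\frac1{a_t}\Big]-2\eta\sum_t\E|Z_t|.
\]
Together with Eq.~\eqref{eq:inv}, this gives
\begin{equation}
\label{eq:Z}
\sum_t\E|Z_t|\ge\frac{\eta^2T^2}{4(1+\eta^2T)}-\frac1{2\eta}.
\end{equation}

\emph{The fluctuations cause regret.} Consider the two fixed policies on $\{e_1,e_2\}$ that play action $1$ at $e_1$. Given $\mF_{t-1}$, their expected losses in round $t$ are $0$ and $b_t/2$, and the agent's is $(a_t+b_t\pi_t(2|e_2))/2$. The regret is at least the average of the regrets against these two policies, so
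\[
\mR_T\ge\frac12\sum_t\E\Big[b_t\Big(\pi_t(2|e_2)-\frac12\Big)\Big]
=\frac{1-\gamma}{4}\sum_t\E\Big[\tanh\frac{|Z_t|}{2}\Big]\ge\frac1{20}\sum_t\E|Z_t|.
\]
The last step uses $\gamma\le1/2$ and the bound $\tanh(u/2)\ge u\tanh(1/2)\ge2u/5$ on $[0,1]$, which follows from concavity. Eq.~\eqref{eq:Z} completes the proof.
\end{proof}

\end{document}
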